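# A Short Proof of the Optimal Hierarchical Cover Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of covering a tree by a shallow hierarchy of subtrees with small boundaries. Herbster, Pasteris and Vitale showed that a linear time contraction algorithm finds a $(2,s)$-hierarchical cover of minimum height, and that this height is at most twice the unrestricted minimum. We give a short, self-contained proof of their full theorem. The vertices that survive $t$ rounds of contraction delimit a family of connected sets, and we show that every competing cover must split each of these sets early. This one argument gives both i) the exact optimality of the algorithm and ii) the factor of two.

## 1 Introduction

Marginals in a tree-structured Markov random field can be maintained online by caching partial sums on a hierarchy of subtrees. The time per operation grows with the height of the hierarchy, and the size of a cached table is exponential in the number of boundary vertices of its subtree. The main theorem of Herbster, Pasteris and Vitale [1, Theorem 6] keeps both quantities small. Our purpose is to simplify its proof.

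We fix one competing cover and compare it with the algorithm, level by level. The comparison rests on a two-case observation about a single round of contraction (Lemma 8). Used once per level, it proves optimality. Used at most twice per level, it proves the factor of two. We never rebuild a cover, restrict one to a subtree, or consider the optimal height of a subtree. No outside result is needed.

Section 2 defines covers, and Section 3 presents the algorithm and the theorem. The complete proof is in Appendix A.

**Previous work.** The only earlier proof of the full theorem that we know is that of [1]. It obtains optimality from four lemmas on maximal subtrees and greedy covers (Lemmas 13 and 15–17 there), and the factor of two from a separate induction that rebuilds an arbitrary cover (Lemma 10 there). Our Lemmas 8 and 9 replace both arguments. Our $t$-segments were suggested by the maximal subtrees of [1], extended one step towards the root. The algorithm is a form of tree contraction [2], and we bound its running time by the usual counting argument, as does [1].

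Bose et al. [3, Lemma 4.2] prove the unrooted factor-two bound in the language of Steiner-closed search trees, and Berendsohn and Kozma [4] extend it to larger boundaries. Both proofs restructure a given search tree, and neither concerns the optimality of contraction. Our filtrations are the level sets of vertex rankings [5, 6]. The last part of our Lemma 5 is a rooted version of [4, Lemma 12].

## 2 Hierarchical covers and their cells

Here we recall the covers of [1] and describe them by sets of vertices.

**Graph-theoretical preliminaries.** Let $T$ be a tree with $n$ vertices and diameter $\Delta(T)$, rooted, as in [1], at a leaf $s$. The **interior** of a tree is its set of non-leaf vertices, and $I$ denotes the interior of $T$. We assume $I\neq\emptyset$, since for a single edge all heights are zero and there is nothing to prove. The **boundary** of a subtree consists of its vertices that have a neighbour outside it.

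"Above" and "below" refer to proper ancestors and proper descendants in $(T,s)$. We write $a\wedge b$ for the lowest common ancestor of $a$ and $b$, and call a vertex set **closed** if it is closed under $\wedge$. Every connected set, in particular $I$, is closed and has a unique top vertex.

Let $I_v$ be the set of vertices of $I$ equal to or below $v$. A **segment** is a set $I_p\setminus I_v$ with $p\in I$ and $v$ below $p$. It is connected and contains $p$. Taking $v$ to be a leaf of $T$ shows that $I_p$ is itself a segment.

### 2.1 Covers

To **split** a subtree $S$ at an interior vertex $x$ is to replace it by the components of $S-x$, each with $x$ reattached.

**Definition 1.** *Starting from $T$, split subtrees until only single edges remain. The subtrees that occur, including $T$, form a **hierarchical cover**. Its **height** is the largest number of successive splits leading from $T$ to an edge.*

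For $v$ below $w$, let $[w;v]$ be the largest subtree having both $w$ and $v$ as leaves. Its boundary is contained in $\{w,v\}$.

**Definition 2.** *A cover is a **2-cover** if each member has at most two boundary vertices. It is a **$(2,s)$-cover** if each member has the form $[w;v]$. The minimum heights of covers, 2-covers and $(2,s)$-covers are $\chi^*(T)$, $\chi^2(T)$ and $\chi^2_s(T)$ respectively.*

As in [1, Appendix A], $w$ may be the root and $v$ may be a leaf of $T$. The notation therefore includes $T$ and the members with one boundary vertex.

**Cells.** For a nonempty connected set $C\subseteq I$, let $\langle C\rangle$ be the subtree formed by the edges with an end in $C$. Its interior is $C$, and $T=\langle I\rangle$. Splitting $\langle C\rangle$ at $x$ produces $\langle C'\rangle$ for each component $C'$ of $C\setminus\{x\}$, and possibly some single edges.

Building a cover thus amounts to deleting a vertex from $I$ and recursing on the components. We call the connected sets that occur the **cells** of the cover. The cover consists of the edges of $T$ and the trees $\langle C\rangle$ for its cells $C$.

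If $[w;v]$ is not a single edge, and $z$ is the child of $w$ on the way to $v$, then $[w;v]=\langle I_z\setminus I_v\rangle$. Hence *a cover is a $(2,s)$-cover exactly when all its cells are segments.*

## 3 The optimal covering algorithm

The algorithm of [1], restated in Figure 1, shrinks a rooted tree $T_t$ in rounds. A vertex $v\ne s$ of $T_t$ is **mergeable** if it has no child in $T_t$, or if it has exactly one child and that child is not mergeable. Each round removes the mergeable vertices and records one subtree for each.

> **Input:** a tree $T$ rooted at a leaf $s$.
>
> **Initialisation:** $T_0$ is the subtree on $I\cup\{s\}$, and $\mathcal G$ is the set of edges of $T$.
>
> **For** $t=0,1,\dots$, while $V(T_t)\neq\{s\}$:
>
> 1. Find the set $M_t$ of mergeable vertices by a bottom-up traversal of $T_t$.
> 2. For each $v\in M_t$, let $w$ be its parent in $T_t$, and let $z$ be the child of $w$ in $T$ on the way to $v$. If $v$ has no child in $T_t$, add $\langle I_z\rangle$ to $\mathcal G$. If it has a child $c$, add $[w;c]=\langle I_z\setminus I_c\rangle$.
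> 3. Form $T_{t+1}$ by deleting $M_t$ and attaching the child of each deleted vertex, if any, to its grandparent.
>
> **Output:** $\mathcal G$.

Figure 1: The algorithm of [1]. A subtree added in step 2 is stored as the pair $(w,z)$ or $(w,c)$.

The reason for optimality is as follows. If a cover splits two disjoint parts of a connected set by a given stage, then it must have split that set at an earlier stage. A segment whose ends survive round $t$ usually divides into two segments whose ends were present in that round, which gives an induction. The only exception occurs at a branching vertex of $T_t$. There a $(2,s)$-cover is forced to split the branching vertex itself, while for an unrestricted cover we go back one more round.

**Theorem 3** ([1, Theorem 6]). *The algorithm in Figure 1 runs in time $\mathcal O(n)$ and outputs a $(2,s)$-cover $\mathcal G$ of height exactly $\chi^2_s(T)$. Moreover,*
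$$\chi^*(T)\le\chi^2(T)\le\chi^2_s(T)\le 2\chi^*(T)\le\mathcal O(\min(\log n,\Delta(T))).$$

# Technical Appendices

## A Proof of Theorem 3

### A.1 Preliminaries: proof of Theorem 3

We first record a cover by the order in which it splits vertices.

**Definition 4.** *A **filtration** of length $H$ is a sequence $I=B_0\supseteq B_1\supseteq\dots\supseteq B_H=\emptyset$ such that, for $0\le t<H$,*
$$\text{every connected subset of } I \text{ containing two vertices of } B_t \text{ meets } B_{t+1}. \tag{1}$$
*It is **closed** if every $B_t$ is closed.*

**Lemma 5.** *A cover of height $H$ gives a filtration of length $H$, and a filtration of length $H$ gives a cover of height at most $H$. In both cases, the cover is a $(2,s)$-cover if and only if the filtration is closed.*

*Proof.* Condition (1) says that each component of $I\setminus B_{t+1}$ contains at most one vertex of $B_t$. Given a cover, perform its deletions in $H$ stages, each deleting the splitting vertex of every current component. Let $B_t$ be the set deleted in the first $H-t$ stages. Then (1) holds.

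Given a filtration, delete $B_t\setminus B_{t+1}$ for $t=H-1,\dots,0$ in turn. Each stage takes at most one vertex from each current component, so this builds a cover of height at most $H$. In both constructions, the cells are the components of the sets $I\setminus B_t$.

An **exit** of a cell $C$ is a vertex of $I\setminus C$ whose parent in $T$ lies in $C$. The exits are pairwise incomparable, and if $z$ is the top of $C$, then $C$ is obtained from $I_z$ by removing $I_u$ for each exit $u$. So $C$ is a segment exactly when it has at most one exit.

Now let $C$ be a component of $I\setminus B_t$. If it has two exits, they lie in $B_t$ and their lowest common ancestor lies in $C$, so $B_t$ is not closed. Conversely, if $a,b\in B_t$ and $a\wedge b\in C$, then the paths from $a\wedge b$ down to $a$ and to $b$ leave $C$ through different exits. $\square$

Let $h$ be the number of rounds of the algorithm. It is finite, since every round removes a childless vertex. Put $A_t=V(T_t)\setminus\{s\}$, with $A_t=\emptyset$ for $t\ge h$. By the definition of mergeability,
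$$M_t \text{ never contains both a vertex and its parent in } T_t. \tag{2}$$
By step 3 and induction, the parent of a vertex in $T_t$ is the nearest vertex of $A_t\cup\{s\}$ above it.

**Lemma 6.** *The sequence $A_0,\dots,A_h$ is a closed filtration, and its cover is $\mathcal G$.*

*Proof.* The set $A_0=I$ is closed. If $A_t$ is closed and $a,b\in A_{t+1}$ are incomparable, then $a\wedge b$ lies in $A_t$ and has at least two children in $T_t$. It therefore lies in $A_{t+1}$. So every $A_t$ is closed.

Suppose a component $C$ of $I\setminus A_{t+1}$ contains distinct $a,b\in A_t$, say with $b\neq a\wedge b$. Since $a\wedge b\in A_t$, the parent of $b$ in $T_t$ lies on the path from $b$ to $a\wedge b$, and hence in $C$. Both $b$ and this parent are then in $M_t$, contrary to (2). This proves (1).

In the resulting cover, the cell split at $v\in M_t$ is the component $C$ of $I\setminus A_{t+1}$ containing $v$. Take $w,z$ as in step 2. By (2) we have $w\in A_{t+1}\cup\{s\}$, so $z$ is the top of $C$. If $v$ has a child $c$ in $T_t$, then (2) likewise makes $c$ an exit of $C$. As $C$ is a segment by Lemma 5, we get $C=I_z\setminus I_c$.

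Suppose instead that $v$ has no child in $T_t$. An exit $u$ would lie in $A_t$ and satisfy $u\wedge v\in C\cap A_t=\{v\}$. It would thus lie below $v$, which is impossible. So $C=I_z$. In both cases step 2 adds exactly $\langle C\rangle$. $\square$

We now come to the lower bound.

**Definition 7.** *A **$t$-segment** is a segment $I_p\setminus I_v$ in which $p\in A_t$, and $v$ is either in $A_t$ or a leaf of $T$.*

Every $(t+1)$-segment is a $t$-segment, and $I_p$ is a $t$-segment for each $p\in A_t$.

**Lemma 8.** *Let $R=I_p\setminus I_v$ be a $(t+1)$-segment, with $p,v$ as in Definition 7. Then one of the following holds.*

*(a) $R$ is the disjoint union of two $t$-segments.*

*(b) $v\in A_t$, and some $c\in A_t$ below $p$ satisfies $c\wedge v=p$. In particular, $I_c\subseteq R$.*

*If $v$ is a leaf of $T$, then (a) holds.*

*Proof.* As $p\notin M_t$, it has a child in $T_t$. If $v$ is a leaf of $T$, let $c$ be any such child. If $v\in A_{t+1}$ is not a child of $p$ in $T_t$, let $c$ be the child that lies above $v$. Either way, $R$ is the disjoint union of the $t$-segments $I_p\setminus I_c$ and $I_c\setminus I_v$.

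Otherwise $v$ is a child of $p$ in $T_t$. Neither is mergeable, so $p$ has a second child $c$ in $T_t$. Since $A_t$ is closed, $c\wedge v=p$. $\square$

**Lemma 9.** *Let $B_0,\dots,B_H$ be a filtration and let $0\le t\le H$.*

1. *If the filtration is closed, then $B_t$ meets every $t$-segment.*
2. *In any case, $B_t$ meets every $2t$-segment.*

*Proof.* We use induction on $t$. Both claims hold for $B_0=I$. By (1), to show that $B_{t+1}$ meets a segment $R$, it suffices to find two vertices of $B_t$ in $R$.

[Claim 1]: Apply Lemma 8 to a $(t+1)$-segment $R$. In case (a), each part contains a vertex of $B_t$. In case (b), $B_t$ contains some $x\in I_c$ and some $y\in I_v$. Being closed, it also contains $x\wedge y=p$. Then $x$ and $p$ are two vertices of $B_t$ in $R$.

[Claim 2]: Apply Lemma 8 to a $(2t+2)$-segment $R$. In case (a), $R$ contains two disjoint $2t$-segments. In case (b), $R$ contains the $(2t+1)$-segment $I_c$, which divides into two $2t$-segments by the last sentence of Lemma 8. In either case, each of the two segments contains a vertex of $B_t$. $\square$

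### A.2 Conclusion: proof of Theorem 3

**Theorem 3.** *The algorithm in Figure 1 runs in time $\mathcal O(n)$ and outputs a $(2,s)$-cover $\mathcal G$ of height exactly $\chi^2_s(T)$. Moreover,*
$$\chi^*(T)\le\chi^2(T)\le\chi^2_s(T)\le 2\chi^*(T)\le\mathcal O(\min(\log n,\Delta(T))).$$

*Proof.* By Lemmas 5 and 6, $\mathcal G$ is a $(2,s)$-cover of height at most $h$. The three classes of covers are nested, so
$$\chi^*(T)\le\chi^2(T)\le\chi_s^2(T)\le\operatorname{height}(\mathcal G)\le h.$$

Take any cover, of height $H$, and its filtration. Since $B_H=\emptyset$, Lemma 9 shows that there is no $2H$-segment. Hence $A_{2H}=\emptyset$, that is, $h\le 2H$. If the cover is a $(2,s)$-cover, its filtration is closed, so there is no $H$-segment and $h\le H$. Minimising over covers gives
$$\operatorname{height}(\mathcal G)=h=\chi_s^2(T)\le 2\chi^*(T).$$

Next we bound $h$. A vertex of $A_{t+1}$ has either exactly one child in $T_t$, which is mergeable, or at least two children. There are at most $|M_t|$ vertices of the first kind. Those of the second kind are fewer than the childless vertices of $T_t$, all of which are mergeable. Thus $|A_{t+1}|\le 2|M_t|=2(|A_t|-|A_{t+1}|)$, and so
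$$|A_{t+1}|\le\tfrac23|A_t|. \tag{3}$$
This gives $h\le 1+\log_{3/2}n$. Each round also deletes all the deepest vertices of $T_t$ and increases no depth, so $h\le\Delta(T)$. As $\chi^*(T)\le h$, the last inequality of the theorem follows.

For the running time, store with each $v\in A_t$ the vertex $z(v)$ needed in step 2. Initially $z(v)=v$. When $v$ is deleted and its child $c$ is reattached, set $z(c)\leftarrow z(v)$. Initialisation then takes time $\mathcal O(n)$, and round $t$ takes time $\mathcal O(|A_t|)$. By (3), $\sum_t|A_t|\le 3n$, so the total time is $\mathcal O(n)$. $\square$
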